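# Algebraic Degree and Uniqueness of Pattern Maximum Likelihood for Long Patterns over Bounded Alphabets

Claude

*Autonomous unpublished manuscript*

Abstract—**Pattern maximum likelihood (PML) estimates the probability multiset of a source by maximizing a symmetric polynomial. We ask how complicated the resulting numbers are. Fix a bound $k$ on the alphabet size. We show that for every pattern with at most $k$ distinct symbols and sufficiently large length $n$, the maximizer over this alphabet is unique and algebraic. Either it is uniform on its support, or each of its nonzero probabilities has degree at least $n^{1/2-o(1)}$ over the rationals. The exponent $1/2$ is optimal. For samples from a fixed source on $k\ge2$ symbols with distinct probabilities, every nonzero PML probability has degree $n^{k-1-o(1)}$ with probability tending to one, as does the maximum likelihood itself. The main step is to show that solutions of the likelihood equations have probability ratios of small Weil height. The thresholds on $n$ are not explicit.**

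## I. INTRODUCTION

Pattern maximum likelihood (PML) estimates the probabilities of a source without trying to match them to symbols. It keeps only the *pattern* of the sample, in which the first symbol seen is renamed 1, the next new symbol 2, and so on. Thus *banana* has pattern 123232. A *PML distribution* is one under which the observed pattern is most likely [2].

Acharya, Das, Orlitsky, and Pan [1] compute PML distributions by bounding the alphabet size by $k$ and eliminating variables from the likelihood equations. Their answers are often simple numbers. For example, the PML distribution of 1112234 is uniform. Under two unproved assumptions, they also find that $1^32^2345$ has six probabilities equal to $5/32$ and one equal to $1/16$, and that *abracadabra* requires only a quartic. Yet their estimate for the degree of the polynomial produced by elimination is $O(n^{2^k})$, where $n$ is the pattern length.

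Does the high degree belong to the answer, or only to the method? We ask for the *degree over $\mathbb Q$ of a PML probability*. Counting complex solutions does not determine it, since the maximizer could be a root of a small factor.

Earlier exact results concern special families. For binary patterns, the PML is either $(\frac12,\frac12)$ or given by a root of a four-term polynomial [2, Theorem 11]. Ternary and short patterns are treated in [3, 1]. The same optimization problem gives the inducibility of complete multipartite graphs [4], and in that setting Liu, Ma, and Zhu [5] showed that nearly equal multiplicities, not all 1, yield a unique and uniform maximizer. We know of no earlier lower bound on the degree that grows with $n$. Uniqueness in general was left open in [2], and even finiteness of the set of maximizers is a hypothesis of the main theorem of [4].

Our approach is arithmetic, and $k$ is fixed throughout. In Section III we show that for long patterns, the ratios of the probabilities in any positive solution of the likelihood equations have small height. The argument adapts the method of Habegger's bounded height theorem [6]. Positivity of the probabilities takes the place of the nondegeneracy hypothesis in that theorem.

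In Section IV we deduce that, for long patterns, solutions with equal likelihood are rearrangements of each other. Hence the maximizer on at most $k$ symbols is unique. In particular, for each $m$, all but finitely many patterns with $m$ distinct symbols and at most one singleton have a unique PML distribution, with no restriction on the alphabet.

In Section V we convert small height into large degree by a Lehmer-type inequality, a strategy used by Bombieri, Masser, and Zannier [7]. Every probability of a nonuniform maximizer has degree at least $n^{1/2-o(1)}$. Rational examples like $1^32^2345$ therefore occur only finitely often for each $k$. In Section VI we show that for a source on $k$ symbols with distinct probabilities, the typical degree is $n^{k-1}$ up to logarithmic factors. Neither assumption of [1] is used.

## II. NOTATION

### A. Stationary distributions

We consider patterns $\overline\psi=1^{\mu_1}\cdots m^{\mu_m}$ of length $n\ge2$, with *multiplicities* $\mu_1\ge\cdots\ge\mu_m\ge1$. A *singleton* is a symbol of multiplicity 1. For $k\ge m$, pad the multiplicities with zeros to get $\mu=(\mu_1,\ldots,\mu_k)$, and define the *spread*
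$$s=\mu_1-\mu_k.$$
For $\sigma\in S_k$ let $\sigma\mu=(\mu_{\sigma(1)},\ldots,\mu_{\sigma(k)})$, and write $x^a=\prod_i x_i^{a_i}$.

A *distribution on $k$ symbols* is a vector $P=(p_1,\ldots,p_k)$ of positive numbers with sum 1. It assigns the pattern the probability $P(\overline\psi)=F(P)$, where
$$F(x)=\frac1{(k-m)!}\sum_{\sigma\in S_k}x^{\sigma\mu}.$$
This polynomial is homogeneous of degree $n$. Its coefficients are nonnegative integers with sum at most $k!$.

We call $P$ *stationary* if all partial derivatives of $F$ are equal at $P$. These are the equations solved in [1]. By Euler's identity they are equivalent to
$$\sum_{\sigma\in S_k}u_\sigma\,(\sigma\mu-nP)=0,\qquad\text{where }u_\sigma=P^{\sigma\mu-\mu}. \tag{1}$$

Logarithms are natural. Unless stated otherwise, $C$ and the threshold for $n$ to be *large* depend only on $k$, and $C$ may change between statements.

### B. PML distributions

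Let $\widehat P^k$ denote a maximizer of $P(\overline\psi)$ among distributions on at most $k$ symbols. It is stationary on its support. Uniqueness always means uniqueness up to order.

Let $\widehat P$ denote an unrestricted maximizer, where infinite alphabets and continuous parts are allowed. If $\mu_m\ge2$, every $\widehat P$ is discrete and has at most
$$m+\frac{m-1}{2^{\mu_m}-2} \tag{2}$$
symbols [2, Theorems 2 and 6]. If there is exactly one singleton, it has at most $2m$ symbols [3]. For patterns with at most one singleton, results on $\widehat P^{2m}$ are therefore results on $\widehat P$.

### C. Heights

Let $h$ be the absolute logarithmic Weil height on $\overline{\mathbb Q}\subset\mathbb C$ [8, Chapter 1]. It is nonnegative and invariant under conjugation. It satisfies $h(xy)\le h(x)+h(y)$ and $h(x^j)=|j|h(x)$, and $h(a/b)=\log\max(|a|,|b|)$ for coprime integers $a,b$.

We use one further elementary estimate. Let $Q_0,\ldots,Q_J$ be integer Laurent polynomials in $x_1,\ldots,x_N$. Suppose that in each of them the absolute values of the coefficients sum to at most $A$, and the exponents of $x_i$ lie in $[-d_i,d_i]$. At an algebraic point $x$ where they are defined and not all zero, every root $y$ of $\sum_jQ_j(x)y^j$ satisfies
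$$h(y)\le\log(2A)+2\sum_i d_i\,h(x_i). \tag{3}$$
This follows from Cauchy's root bound at each place and the product formula. It applies in particular to $y=Q_0(x)$.

For $P$ with nonzero algebraic coordinates, define
$$H(P)=\max_{i,j}h(p_i/p_j).$$
For a distribution, $1/p_i=\sum_jp_j/p_i$, so (3) gives
$$h(p_i)\le\log(2k)+2kH(P). \tag{4}$$

We also use three published theorems. Here $\mathbb G_{\mathrm m}$ is the multiplicative group.

**(Z)** *Zhang* [9], see also [8, Section 4.2]. For every closed subvariety $X\subseteq\mathbb G_{\mathrm m}^N$ over $\overline{\mathbb Q}$ there is $\epsilon>0$ with the following property. Every algebraic point of $X$ whose coordinates have height below $\epsilon$ lies in a coset $\zeta\mathbb T\subseteq X$, where $\zeta$ is a torsion point and $\mathbb T$ is a subtorus, possibly trivial.

**(AD)** *Amoroso and David* [10]. For every $r$ there are $c_r,C_r>0$ such that multiplicatively independent elements $x_1,\ldots,x_r$ of a number field of degree $D$ satisfy
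$$h(x_1)\cdots h(x_r)\ge\frac{c_r}{D\,\log^{C_r}(3D)}.$$

**(BW)** *Baker and Wüstholz* [11]. Let $x_1,\ldots,x_r$ be positive rationals with numerators and denominators at most $A\ge3$. Let $b_1,\ldots,b_r$ be integers of absolute value at most $B\ge3$. If $\Xi=\sum_ib_i\log x_i$ is nonzero, then $\log|\Xi|\ge-C'_r(\log A)^r\log B$, where $C'_r$ depends only on $r$.

## III. HEIGHT OF STATIONARY DISTRIBUTIONS

A nonuniform solution can exist only if the spread is large.

**Lemma 1.** *If a pattern has a nonuniform stationary distribution on $k$ symbols, then $s^2\ge n/k$.*

*Proof:* Let $p_i$ be the largest probability, let $p_j<p_i$, and put $y=\frac12\log(p_i/p_j)$. Draw $\sigma$ with probability proportional to $u_\sigma$. By (1), the mean of $\mu_{\sigma(i)}-\mu_{\sigma(j)}$ is $n(p_i-p_j)$.

Given the values of $\sigma$ outside $\{i,j\}$, this difference is $\pm d$ for an integer $0\le d\le s$, with odds $e^{2dy}:1$. Its conditional mean is
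$$d\tanh(dy)\le s^2\tanh y=s^2\,\frac{p_i-p_j}{p_i+p_j}.$$
Hence $s^2\ge n(p_i+p_j)\ge n/k$. ∎

To see why a large spread forces a small height, take $k=m=2$ and $s>0$. With $x=p_1/p_2$, Equation (1) becomes
$$x^s=\frac{\mu_1x-\mu_2}{\mu_1-\mu_2x}.$$
The left side has height $s\,h(x)$, and the right side has height $O(h(x)+\log n)$.

For larger $k$ we cannot solve for a single power in this way. The next lemma provides a substitute. Its plan, a degree estimate for integer approximations of a real linear map followed by a dimension count, comes from [6].

**Lemma 2.** *Let $Z\subseteq\mathbb A^e\times\mathbb G_{\mathrm m}^M$ be an irreducible variety over $\overline{\mathbb Q}$ with coordinates $(\theta,u)$, and let $\Lambda:\mathbb R^M\to\mathbb R^k$ be linear. Suppose that at some smooth complex point of $Z$, the cotangent space is spanned by the forms*
$$d\theta_1,\ldots,d\theta_e\quad\text{and}\quad\lambda\cdot d\log u\ \ (\lambda\in\ker\Lambda).$$
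*Then for every $\epsilon>0$ there are positive integers $J,L$ and $Q_0,\ldots,Q_J\in\overline{\mathbb Q}[\theta,u^{\pm1}]$, not all identically zero on $Z$, such that*
$$\sum_{j=0}^JQ_j\,u_1^{jL}=0\quad\text{on }Z,$$
*and every monomial $\theta^au^w$ occurring in a $Q_j$ has $\|\Lambda w\|_\infty\le\epsilon L$.*

*Proof:* Reorder so that $\theta_1,\ldots,\theta_t$ is a transcendence basis of the subfield $\overline{\mathbb Q}(\theta)$ of $\overline{\mathbb Q}(Z)$. Put $K=\overline{\mathbb Q}(\theta_1,\ldots,\theta_t)$ and $r=\dim Z-t$.

The spanning condition is open, so it holds at a smooth point where, in addition, $d\theta_1,\ldots,d\theta_t$ form a basis for the span of all the $d\theta_i$. Choose $\lambda_1,\ldots,\lambda_r\in\ker\Lambda$ such that
$$g=(\theta_1,\ldots,\theta_t,\ \lambda_1\cdot\log u,\ldots,\lambda_r\cdot\log u)$$
is a system of holomorphic coordinates near this point.

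*A map of large degree.* For a positive integer $R$, let $w_j=\lfloor R\lambda_j\rfloor\in\mathbb Z^M$. Let $g_R$ be $g$ with $\lambda_j$ replaced by $w_j/R$. Near the chosen point, $g_R\to g$ uniformly together with its derivatives. By the inverse function theorem, the image of $g_R$ contains a fixed ball for all sufficiently large $R$.

The morphism
$$\Phi=(\theta_1,\ldots,\theta_t,u^{w_1},\ldots,u^{w_r})$$
is locally $g_R$ followed by $y\mapsto e^{Ry}$ in each of the last $r$ coordinates. Translating these coordinates by $(2\pi\sqrt{-1}/R)\mathbb Z^r$ does not change the image. Every point of the concentric ball of half the radius has at least $cR^r$ such translates in the full ball, where $c>0$ is independent of $R$.

Thus the fibers of $\Phi$ over a nonempty open subset of $\mathbb C^{t+r}$ have at least $cR^r$ points. It follows that $\Phi$ is dominant and generically finite, and
$$\delta:=[\overline{\mathbb Q}(Z):K(u^{w_1},\ldots,u^{w_r})]\ge cR^r.$$

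*Many independent monomials.* The monomials in $\theta,u^{\pm1}$ span this extension, because their span is a finite-dimensional domain and hence a field. Choose a basis $f_1,\ldots,f_\delta$ among them. For a positive integer $T$, the set
$$\mathcal S=\{f_l\,u^{a_1w_1+\cdots+a_rw_r}:1\le l\le\delta,\ 0\le a_j<T\}$$
consists of $\delta T^r$ monomials that are linearly independent over $K$ on $Z$.

Define the degree of a monomial as the sum of the absolute values of its exponents. We have $\|w_j\|_1=O(R)$ and $\Lambda w_j=\Lambda(w_j-R\lambda_j)=O(1)$. So, once $T$ is sufficiently large in terms of $R$, every $\theta^au^w\in\mathcal S$ has degree at most $C_1RT$ and satisfies $\|\Lambda w\|_\infty\le C_1T$. Here $C_1$ is independent of $R$ and $T$.

*A dependence.* The algebra $K[\theta,u^{\pm1}]\subseteq\overline{\mathbb Q}(Z)$ has Krull dimension $r$. By the growth of its Hilbert function, the monomials of degree at most $X\ge1$ span a $K$-space of dimension at most $C_2X^r$.

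Fix $J$ with $cJ>C_2(C_1+1)^r$. Then fix a sufficiently large $R\ge C_1J/\epsilon$, and a sufficiently large multiple $T$ of $J$. Put $L=RT/J$. The products $u_1^{jL}f$, indexed by $0\le j\le J$ and $f\in\mathcal S$, have degree at most $(C_1+1)RT$. There are more than $cJ(RT)^r$ indices, so these products are linearly dependent over $K$.

Clear denominators in a dependence and collect the terms with the same $j$ to obtain the $Q_j$. They do not all vanish on $Z$, since $\mathcal S$ is independent. Finally, $C_1T\le\epsilon L$. ∎

We now check the spanning condition for the likelihood equations. The determinant argument is of the kind used in extensions of Birch's theorem, *e.g.,* [12].

**Lemma 3.** *Every algebraic stationary distribution $P$ on $k$ symbols satisfies*
$$s\,H(P)\le C\,(H(P)+\log n).$$

*Proof:* Suppose not. Then there is a sequence of patterns and algebraic stationary distributions along which
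$$\frac{sH}{H+\log n}\to\infty,\qquad H=H(P). \tag{5}$$
We may assume $s>0$. Permute the coordinates of each $P$ so that $H=h(p_k/p_1)$. If $\tau$ transposes 1 and $k$, then $u_\tau=(p_k/p_1)^s$, and so $h(u_\tau)=sH$.

Pass to a subsequence along which
$$\beta:=(\mu-\mu_k\mathbf 1)/s\ \to\ \alpha\in[0,1]^k.$$
Note that $\alpha_1=1$ and $\alpha_k=0$.

Put $\theta=(\mu,P)$ and consider the points $(\theta,u)\in\mathbb A^{2k}\times\mathbb G_{\mathrm m}^{k!}$. Among the Zariski closed sets over $\overline{\mathbb Q}$ containing infinitely many terms of the sequence, choose a minimal one, $Z$, and discard the terms outside it. Then $Z$ is irreducible, and each proper closed subset contains only finitely many terms. In particular, all late terms are smooth points of $Z$. The polynomial equations $u_{\rm id}=1$ and $\sum_\sigma u_\sigma(\sigma\mu-nP)=0$, with $n=\sum_i\mu_i$, hold on all of $Z$. Define
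$$\Lambda w=\sum_\sigma w_\sigma(\sigma\alpha-\alpha).$$

*The spanning condition.* At a term of the sequence, consider the $k\times k$ matrix $G=\sum_\sigma u_\sigma(\sigma\beta)(\sigma\alpha)^{\mathsf T}$. By the Cauchy–Binet formula,
$$\det G=\sum_{I\subseteq S_k,\ |I|=k}\det(\sigma\beta)_{\sigma\in I}\ \det(\sigma\alpha)_{\sigma\in I}\prod_{\sigma\in I}u_\sigma.$$
The vectors $\sigma\alpha$ span $\mathbb R^k$: their differences span the hyperplane of sum zero, and $\sum_i\alpha_i>0$. So some $\det(\sigma\alpha)_{\sigma\in I}$ is nonzero. At late terms, each such nonzero determinant has the same sign as the corresponding determinant for $\beta$. Since every $u_\sigma$ is positive, $\det G>0$.

At a late term, take a tangent vector to $Z$ annihilated by the forms in Lemma 2. We must show that it is zero. Its $\theta$-components vanish. Let $f_\sigma$ be the value of $d\log u_\sigma$ on it. The vector $f$ is orthogonal to $\ker\Lambda$, so $f_\sigma=(\sigma\alpha-\alpha)\cdot\xi$ for some $\xi\in\mathbb C^k$.

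Let $\bar f=\sum_\sigma u_\sigma f_\sigma/\sum_\sigma u_\sigma$. Since $\sigma\alpha\cdot\mathbf 1$ is a nonzero constant, there is $\eta\in\mathbb C^k$ with $f_\sigma-\bar f=\sigma\alpha\cdot\eta$ for all $\sigma$. Differentiating (1) along the tangent vector and subtracting $\bar f$ times (1) gives
$$\sum_\sigma u_\sigma(f_\sigma-\bar f)(\sigma\mu-nP)=0.$$
Now $\sigma\mu-nP$ equals $s\,\sigma\beta$ plus a vector independent of $\sigma$, and $\sum_\sigma u_\sigma(f_\sigma-\bar f)=0$. The equation therefore says $sG\eta=0$. Hence $\eta=0$ and $f$ is constant. As $f_{\rm id}=0$, the tangent vector is zero.

*The height estimate.* Apply Lemma 2 with $u_\tau$ as the first coordinate and $\epsilon=1/(8k)$. At all late terms, the $Q_j$ do not all vanish, and $u_\tau^L$ is a root of $\sum_jQ_jy^j$.

For each of the finitely many $u^w$ occurring in the $Q_j$, its value at a term is $P^b$, where
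$$b=s\sum_\sigma w_\sigma(\sigma\beta-\beta).$$
This is an integer vector with sum zero, and $b/s\to\Lambda w$. At late terms, $u^w$ is thus a monomial in the ratios $p_i/p_k$ with exponents at most $2\epsilon Ls$ in absolute value.

Apply (3), taking as variables these ratios, the coordinates of $\theta$, and the fixed algebraic coefficients of the $Q_j$. Using (4) and $h(\mu_i)\le\log n$, we get
$$LsH=h(u_\tau^L)\le4k\epsilon LsH+O(H+\log n),$$
where the implied constant does not depend on the term. Since $4k\epsilon=\frac12$, this contradicts (5). ∎

**Theorem 4.** *For large $n$, a length-$n$ pattern has only finitely many stationary distributions on $k$ symbols, and all are algebraic. The nonuniform ones satisfy*
$$H(P)\le\frac{C\log n}{s}\le\frac{C\sqrt k\,\log n}{\sqrt n}.$$

*Proof:* By Lemma 1 we may assume $s\ge\sqrt{n/k}$. For large $n$, the spread then exceeds twice the constant in Lemma 3. This gives the bound for algebraic $P$.

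The stationary distributions form a semialgebraic set defined over $\mathbb Q$. If it were infinite, some ratio $p_i/p_k$ would take infinitely many values. By the Tarski–Seidenberg theorem it would take all values in an interval, including rationals of arbitrarily large height. Every nonempty semialgebraic set over $\mathbb Q$ has an algebraic point [13], so each of these rational values would be attained by an algebraic $P$. This contradicts the bound.

The set is therefore finite, and a finite semialgebraic set over $\mathbb Q$ consists of algebraic points. ∎

## IV. UNIQUENESS FOR LONG PATTERNS

Apart from roots of unity, a short list of numbers of small height is determined by its sum.

**Lemma 5.** *For every $k$ there is $\epsilon>0$ with the following property. Let $x_1,\ldots,x_a$ and $y_1,\ldots,y_b$, with $1\le a,b\le k$, be nonzero algebraic numbers of height below $\epsilon$. Suppose that no ratio $x_i/x_j$ or $y_i/y_j$ is a root of unity other than 1. If $\sum_ix_i=\sum_jy_j$, then the two lists are rearrangements of each other.*

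*Proof:* Apply (Z) to the finitely many hypersurfaces $\sum_ix_i=\sum_jy_j$ in $\mathbb G_{\mathrm m}^{a+b}$. The given point lies in a coset $\zeta\mathbb T$ contained in the hypersurface. Group the $a+b$ coordinates according to the character they induce on $\mathbb T$. Distinct characters are linearly independent, so within each group the $x$'s and the $y$'s have the same sum.

The ratio of two members of a group is a root of unity. By hypothesis, a group therefore consists of $a'$ copies of one number $x$ and $b'$ copies of one number $y$. As the two sums agree, $a'$ and $b'$ are both positive, and $a'/b'=y/x$ is a root of unity. Hence $a'=b'$ and $x=y$. ∎

A *conjugate* of a distribution is its image $P'$ under an automorphism of $\overline{\mathbb Q}$. We continue to write $P'(\overline\psi)$ for the value of the likelihood polynomial at $P'$.

**Theorem 6.** *Let $n$ be large. Let $P$ be a stationary distribution of a length-$n$ pattern $\overline\psi$, and let $P'$ be a conjugate of a stationary distribution of $\overline\psi$, each on at most $k$ symbols. If $P$ and $P'$ have a coordinate value in common, or if $P(\overline\psi)=P'(\overline\psi)$, then $P'$ is a rearrangement of $P$.*

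*Proof:* In the first case, reorder so that $p_1=p_1'$. In both cases put
$$x_i=p_i/p_1,\qquad x_j'=p_j'/p_1',\qquad\gamma=p_1'/p_1.$$
By Theorem 4, $H(P)$ and $H(P')$ are $O(n^{-1/2}\log n)$. The same bound holds for $h(\gamma)$. In the first case this is because $\gamma=1$.

In the second case, let $F$ and $F'$ be the likelihood polynomials for the two alphabet sizes. Homogeneity gives $\gamma^n=F(x)/F'(x')$, and both values are nonzero. By (3),
$$n\,h(\gamma)\le2\log(2\cdot k!)+2kn\,\big(H(P)+H(P')\big),$$
which gives the bound.

The lists $(x_i)$ and $(\gamma x_j')$ both have sum $1/p_1$, and the heights of their entries tend to zero uniformly with $n$. A ratio within either list is conjugate to a positive number, so it is a root of unity only if it equals 1. By Lemma 5, the lists are rearrangements of each other. Multiplying by $p_1$ completes the proof. ∎

For two uniform distributions, the second case amounts to comparing denominators, as in [5, Lemma 3.2]. Applying the theorem to two maximizers, and using Section II-B, gives the following.

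**Corollary 7.** *For every $k$, all sufficiently long patterns with $m\le k$ have a unique $\widehat P^k$. For every $m$, all but finitely many patterns with $m$ distinct symbols and at most one singleton have a unique $\widehat P$.* ∎

## V. DEGREE OF NONUNIFORM PML DISTRIBUTIONS

Let $\Delta$ be the number of distinct probabilities in $P$. Let $\rho$ be the rank of the multiplicative group generated by the ratios $p_i/p_j$. The ratios are positive, so $1\le\rho\le\Delta-1$ whenever $P$ is nonuniform.

**Theorem 8.** *Let $n$ be large, and let $P$ be a nonuniform stationary distribution on $k$ symbols of a length-$n$ pattern $\overline\psi$. Then the field $\mathbb Q(P)$, and each of the numbers $p_1,\ldots,p_k$ and $P(\overline\psi)$, has degree over $\mathbb Q$ between*
$$\frac{s^\rho}{\log^Cn}\qquad\text{and}\qquad(2ks+1)^{\Delta-1}.$$

*Proof:* Let $D=[\mathbb Q(P):\mathbb Q]$. We bound $D$ and then pass to the individual numbers.

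*Upper bound.* Since $P$ need not be isolated among complex solutions, we use a standard deformation, *cf.* [13]. Parametrize the vectors of sum 1 that have the equalities of $P$ by $\Delta-1$ of their values, $x=(x_1,\ldots,x_{\Delta-1})$. Let $x^*$ correspond to $P$.

Clear denominators in (1) by multiplying by $P^{\mu-\mu_k\mathbf 1}$. The equations become rational polynomials in $x$ of degree at most $n-k\mu_k+1\le d:=ks$. Let $E$ be the sum of their squares. By Theorem 4, $x^*$ is an isolated real zero of $E$. Minimizing
$$E(x)+\epsilon\sum_ix_i^{2d+2}$$
on a small closed ball around $x^*$ therefore gives, for small $\epsilon>0$, interior critical points $x^\epsilon$ that tend to $x^*$ as $\epsilon\to0$.

The critical equations express each $x_i^{2d+1}$ as a polynomial of lower total degree with coefficients in $\mathbb Q[\epsilon^{-1}]$. The quotient of $\mathbb Q[\epsilon^{-1}][x]$ by these equations is thus generated, as a module, by $N=(2d+1)^{\Delta-1}$ monomials.

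Choose a rational linear form $\ell$ with $\mathbb Q(\ell(x^*))=\mathbb Q(P)$. By the Cayley–Hamilton theorem, $\ell$ satisfies in the quotient a monic polynomial of degree $N$ over $\mathbb Q[\epsilon^{-1}]$. Multiply this polynomial by the least power of $\epsilon$ that clears its denominators, evaluate at $\ell(x^\epsilon)$, and let $\epsilon\to0$. We obtain a nonzero rational polynomial of degree at most $N$ that vanishes at $\ell(x^*)$. Hence $D\le N$.

*Lower bound.* Apply (AD) to $\rho$ multiplicatively independent ratios. By Theorem 4,
$$\frac{c_\rho}{D\log^{C_\rho}(3D)}\le\Big(\frac{C\log n}{s}\Big)^\rho.$$
The upper bound gives $\log(3D)=O(\log n)$, so $D\ge s^\rho/\log^Cn$ after enlarging $C$.

*Individual numbers.* Let $z$ be one of $p_1,\ldots,p_k,P(\overline\psi)$. By Theorem 6, every conjugate of $P$ over $\mathbb Q(z)$ is a rearrangement of $P$. Hence $[\mathbb Q(P):\mathbb Q(z)]\le k!$, and the degree of $z$ lies between $D/k!$ and $D$. ∎

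When $\Delta=2$, the theorem determines the degree for every long pattern: it is $s$ up to logarithmic factors. In general, Lemma 1 gives the following dichotomy.

**Corollary 9.** *For every $k$ and every sufficiently long pattern with $m\le k$, either $\widehat P^k$ is uniform on its support, or each of its nonzero probabilities has degree at least $\sqrt n/\log^Cn$. In particular, only finitely many such patterns have a nonuniform $\widehat P^k$ with a nonzero rational probability.* ∎

The exponent $1/2$ cannot be improved. Take a binary pattern with $\sqrt n<\mu_1-\mu_2\le\sqrt n+2$. Its PML distribution has two symbols and is nonuniform [2, Theorem 11]. By Theorem 8, its probabilities have degree $O(\sqrt n)$.

## VI. DEGREE FOR TYPICAL SAMPLES

The bounds in Theorem 8 agree up to logarithmic factors when $\rho=\Delta-1$. The next lemma gives a condition on the multiplicities that ensures this.

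**Lemma 10.** *Let $m=k\ge2$ and let $n$ be large. Suppose that $\mu_i-\mu_{i+1}\ge\sqrt n\log^kn$ for all $i<k$, and that $\mu_1/\mu_k,\ldots,\mu_{k-1}/\mu_k$ are multiplicatively independent. Then $\widehat P^k$ has $\rho=k-1$.*

*Proof:* Let $P=\widehat P^k$ be in nonincreasing order, and put $g=\sqrt n\log^kn$. We first show that $P$ is very close to $\mu/n$. Summation by parts gives
$$-\log u_\sigma=\sum_{j<k}\log\frac{p_j}{p_{j+1}}\sum_{i\le j}(\mu_i-\mu_{\sigma(i)}). \tag{6}$$
The inner sums are nonnegative, and if $\sigma\ne{\rm id}$, one of them is at least $g$. In particular $u_\sigma\le1$, and so
$$(\mu/n)^\mu\le F(\mu/n)\le F(P)\le k!\,P^\mu.$$
As in [2, Theorem 16], this bounds the Kullback–Leibler divergence $\mathrm{KL}(\mu/n\,\|\,P)$ by $(\log k!)/n$. Pinsker's inequality yields $\|P-\mu/n\|_1=O(n^{-1/2})$. Hence
$$\log(p_j/p_{j+1})\ge p_j-p_{j+1}\ge g/(2n).$$
By (6), $u_\sigma\le e^{-g^2/(2n)}$ for $\sigma\ne{\rm id}$. Equation (1) now gives
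$$|np_i-\mu_i|\le\omega:=k!\,n\exp\big(-\tfrac12\log^{2k}n\big). \tag{7}$$

Suppose $\rho\le k-2$. Let $\Gamma$ be the group generated by $x_i=p_i/p_k$ for $i<k$. It is torsion-free. By (AD) with $r=1$ and the upper bound in Theorem 8, every element of $\Gamma$ other than 1 has height at least $n^{-k}$. By Theorem 4, $h(x_i)\le1/k$.

The height extends to a seminorm on $\Gamma\otimes\mathbb R$, a space of dimension at most $k-2$. Put $B=n^{k^2}$. By the volume bound for separated sets, $\Gamma$ has at most
$$(1+2Bn^k)^{k-2}<B^{k-1}$$
elements of height at most $B$. All the products $x^b$ with $b\in\{0,\ldots,B\}^{k-1}$ have height at most $B$, so two of them coincide. Thus $x^b=1$ for some nonzero integer vector $b$ with $\|b\|_\infty\le B$.

By hypothesis, $\Xi=\sum_{i<k}b_i\log(\mu_i/\mu_k)$ is nonzero. Since $\sum_ib_i\log x_i=0$, (7) gives $|\Xi|\le4kB\omega$, so
$$\log|\Xi|\le-\tfrac12\log^{2k}n+O(\log n).$$
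But (BW) gives $\log|\Xi|\ge-C\log^kn$, a contradiction for large $n$. ∎

**Theorem 11.** *Fix a source on $k\ge2$ symbols whose probabilities are positive and distinct, and draw $n$ independent samples. With probability tending to one as $n\to\infty$, the sample's pattern has a unique PML distribution $\widehat P$, this distribution has $k$ symbols, and each of its probabilities, as well as $\widehat P(\overline\psi)$, has degree between*
$$\frac{n^{k-1}}{\log^Cn}\qquad\text{and}\qquad(2kn+1)^{k-1}.$$

*Proof:* Let $q_1,\ldots,q_k$ be the source probabilities and $N_1,\ldots,N_k$ the symbol counts. With probability tending to one, all the counts and all their pairwise distances exceed $cn$, where $c>0$ depends on the source. Then $m=k$ and $s\ge cn$, and the gap condition of Lemma 10 holds. By (2) and Corollary 7, $\widehat P=\widehat P^k$ is unique.

By Lemma 10 and Theorem 8, it remains to show that the ratios of the counts are multiplicatively independent with probability tending to one. For $k=2$ this just says $N_1\ne N_2$. For $k\ge3$, it suffices that each $N_i$ have a prime factor dividing no other count.

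Fix a finite set $\mathcal L$ of primes larger than $2k$, with product $M$. For $M$th roots of unity $\zeta_1,\ldots,\zeta_k$,
$$\mathbb E\prod_i\zeta_i^{N_i}=\Big(\sum_iq_i\zeta_i\Big)^n,$$
which tends to zero unless all the $\zeta_i$ are equal. By Fourier inversion, the law of $(N_1,\ldots,N_k)$ modulo $M$ is within $o(1)$, in total variation, of the uniform law on residue vectors with sum $n$.

Under this uniform law, the residues modulo different primes are independent. Since $k\ge3$, any two coordinates are also independent and uniform. So a prime $\ell\in\mathcal L$ divides the $i$th coordinate and no other with probability at least
$$\frac1\ell-\frac{k-1}{\ell^2}\ge\frac1{2\ell}.$$
The probability that some count has no prime factor of its own therefore has upper limit at most
$$k\prod_{\ell\in\mathcal L}\Big(1-\frac1{2\ell}\Big).$$
The reciprocals of the primes have divergent sum, so this can be made arbitrarily small. ∎

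Since $k$ is arbitrary, the degrees of PML probabilities over all length-$n$ patterns are not bounded by any polynomial in $n$. Hence no method that lists all the coefficients of a nonzero rational polynomial vanishing at a PML probability can run in polynomial time on every pattern. This places no limit on numerical approximation.

Three questions remain. The proof of Lemma 3 is by contradiction and gives no explicit threshold on $n$. Patterns with two or more singletons are covered here only under a fixed bound on the alphabet. Finally, we do not know whether $\rho=\Delta-1$ for every sufficiently long pattern. If so, Theorem 8 would give the degree $s^{\Delta-1}$, up to logarithmic factors, for all of them.
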